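# Learning from the Labels of Every Earlier Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A released classifier keeps producing labels after it has been replaced, and these labels return, unmarked, in the training data of its successors. Existing PAC guarantees for this loop assume that only the latest model contributes synthetic labels. We determine what happens when every earlier model can. Each label is genuine with probability $\beta$ and is otherwise copied from a model released so far, chosen by an adversary. For $\beta\le 1/2$, no learning rate holds uniformly over all distributions. When instances carry an irrelevant random identifier, every class of VC dimension $d$ is learnable, and the minimax rate after $t$ examples is $(d/\beta t)^{1/\sqrt2}$, up to one logarithmic factor. The irrational exponent is the price of being accurate at all times: the optimal cumulative error grows as $T^{1-1/\sqrt2}$, and as $T^{1/4}$ if the horizon $T$ is known. In the agnostic setting the classical square-root rate is preserved. Our learners keep shrinking sets of instances on which no released model has ever changed its prediction.

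## 1 Introduction

Models get replaced, but their outputs stay in circulation. Old versions keep running in downstream products, their answers are cached, and annotators consult whichever version they have at hand. Consider a platform that retrains a content classifier on the decisions of outside moderators. Some moderators judge a post themselves, while others copy the verdict of one of the platform's past classifiers. If two past versions disagree about a post, then either label could be a copy. Correcting a mistake can therefore destroy the evidence needed to check the correction.

Amin et al. (2026) recently brought such loops into the PAC framework. In their model a label is genuine with a fixed probability and otherwise comes from the *latest* classifier. They show that repeated empirical risk minimization can stall, and that every VC class is nevertheless learnable. Dmitriev et al. (2025) let an adversary replay *any* earlier classifier. They guarantee no genuine labels and count mistakes only when one is shown, so a successful learner need not approach the target at all.

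These results leave a basic question open. If genuine labels keep arriving, but every earlier model remains a possible source of labels, can a learner drive its error to zero, and how fast?

### 1.1 Our work

We settle this question for VC classes, up to logarithmic factors. Write $d$ for the VC dimension and $\beta$ for the probability of a genuine label.

**The need for diffuse instances.** When genuine labels are not a majority, no distribution-free rate exists, even for unions of two intervals. The obstruction comes from atoms of the distribution. We therefore assume that each instance carries a random *tag* that is irrelevant to its label. A random hash supplies such tags as long as instances are unlikely to repeat.

**The minimax exponent.** Our main result is a learner whose expected error at every time $t$ is
$$O\Big(\log (2t)\cdot\big(d/\beta t\big)^{1/\sqrt2}\Big),$$
together with a lower bound that matches it in $d$, $\beta$ and $t$, up to the logarithm. The lower bound applies to all learners, including randomized and improper ones that know the distribution. It holds for unions of intervals and for halfspaces.

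**Known horizons and agnostic labels.** Knowing the horizon improves the cumulative error by a polynomial factor. In the agnostic setting, earlier models cost only logarithmic factors. The table lists the worst-case rates for tagged instances and $\beta\le1/2$, with logarithms omitted.

| Criterion | Label origins revealed | Origins hidden, any earlier model |
|---|---|---|
| Error at every time $t$ | $d/\beta t$ | $(d/\beta t)^{1/\sqrt2}$ |
| Cumulative error, unknown horizon | $d/\beta$ | $(d/\beta)^{1/\sqrt2}\,T^{1-1/\sqrt2}$ |
| Cumulative error, known horizon | $d/\beta$ | $(d/\beta)^{3/4}\,T^{1/4}$ |
| Agnostic excess risk at every time $t$ | $\sqrt{d/\beta t}$ | $\sqrt{d/\beta t}$ |

### 1.2 Broader context and related work

Our protocol combines the genuine-label guarantee of Amin et al. (2026) with the adversary of Dmitriev et al. (2025). Amin et al. prove an error bound of $\tilde O(\sqrt{d/\beta t})$ by reducing to learning from positive and unlabeled examples (Liu et al., 2002). We use their reduction and the estimator of Liu et al. as a subroutine. A recent preprint (arXiv:2612.20411) gives sharp sample bounds when synthetic labels are possibly noisy copies of the current model. Both works rely on the fact that replacing a model removes its influence on later labels.

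Dmitriev et al. characterize mistake bounds against adaptively chosen instances. For i.i.d. instances, their bounds depend on the intersection closure of the class, which can have infinite VC dimension even when the class does not. Two observations that we use are theirs: a label contradicting every earlier model is genuine, and a point that has received both predictions can trap the learner.

Labels that depend on deployed predictions are an instance of performativity (Perdomo et al., 2020). Mendler-Dünner et al. (2022) show that recorded predictions can separate a model's effect on labels from that of the features, when the model is randomized or lies outside the class describing the labels. Our tag-dependent models use this device. Haidar-Wehbe et al. (2022) study holdout sets for model updating, drawn afresh for each update. Ours cannot be redrawn, and their size varies with the instance. Accumulating synthetic data is also studied for generative models (Shumailov et al., 2024; Barzilai and Shamir, 2025), mostly for fixed training procedures.

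Our agnostic learner adapts policy elimination (Dudík et al., 2011). It uses the swap argument for harmonic scores from committee voting (Aziz et al., 2017).

## 2 The persistence of predictions

### 2.1 Earlier models as a source of labels

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ with VC dimension $d\ge1$. Let $\mathcal D$ be an unknown distribution on $\mathcal X$, and let $f^*\in\mathcal F$ be the target. In round $t=1,2,\dots$:

1. The learner releases a classifier $h_t$, which need not belong to $\mathcal F$.
2. An instance $X_t\sim\mathcal D$ and a coin $G_t\sim\mathrm{Bernoulli}(\beta)$ are drawn, independently of each other and of the past.
3. If $G_t=1$, the label is $Y_t=f^*(X_t)$. Otherwise a *source* picks an index $s\le t$, and $Y_t=h_s(X_t)$.
4. The learner observes $(X_t,Y_t)$.

The source may randomize, and it knows the target, the history and $X_t$. The error $\mathrm{err}(h)$ is the probability that $h$ disagrees with $f^*$ on a fresh instance. Every released model is used, so we ask for a bound on $\mathbb E\,\mathrm{err}(h_t)$ at every $t$. Throughout, $c$ and $C$ denote positive universal constants, and we make the usual measurability assumptions.

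If $\beta>1/2$, genuine labels outvote the rest, and empirical risk minimization attains a rate of order $(\log t)/t$ (Appendix A.1). Our lower bounds concern $\beta\le1/2$. Our upper bounds hold for all $\beta\in(0,1]$.

### 2.2 Implications for distribution-free learning

Call an instance *contested* at time $t$ if $h_1,\dots,h_t$ do not all agree on it. For $\beta\le 1/2$, define the *scrambling source* as follows. On a contested instance it picks a model with the wrong label with probability $1/(2(1-\beta))$, and a model with the right label otherwise. The label of a contested instance is then a fair coin. The learner's observations have the same law as under the rule
$$Y_t=\begin{cases}\xi_t&\text{if the instance is contested},\\ f^*(X_t)&\text{if it is uncontested and }G_t=1,\\ \text{the common prediction}&\text{otherwise},\end{cases}\tag{1}$$
where the $\xi_t$ are independent fair bits. A contested instance stays contested, and its label never carries information again.

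**Proposition 1 (Hardness of distribution-free learning).** *Let $\beta\le1/2$, and let $\mathcal F$ be the unions of at most two intervals. There is no sequence $\epsilon(t)\to0$ such that, for every finitely supported $\mathcal D$, some learner achieves $\mathbb E\,\mathrm{err}(h_t)\le\epsilon(t)$ for all $t$, all targets and all sources.*

To generalize, a learner must change its prediction on points that it has not seen. If such a point is an atom and an exception to the pattern, the resulting error is permanent.

## 3 Learning from reserves

### 3.1 Problem setup

Proposition 1 suggests changing the prediction on most of a group of equivalent instances while leaving a few untouched. The following assumption makes this possible.

**Assumption 1 (tags).** Instances have the form $Z=(X,U)$, where $X\sim\mathcal D$ and $U$ is independent and uniform on $[0,1)$. The target depends only on $X$. Released models may depend on $Z$.

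We write $P$ for the law of $Z$. The distribution $\mathcal D$ remains arbitrary. By Proposition 1, a learner must use the tag to obtain a uniform rate, so it must be improper.

### 3.2 Estimation from unanimous predictions

Suppose that all released models agree with a known function $\bar h$ on a set $S$. Call an example a *correction* if $Z_i\in S$ and $Y_i\ne\bar h(Z_i)$. Every correction is genuine. Given $n$ new examples, let
$$\hat f\in\arg\min\big\{\#\{i:Z_i\in S,\ f(X_i)\neq\bar h(Z_i)\}\ :\ f\in\mathcal F\text{ fits every correction}\big\}.\tag{2}$$

**Lemma 2 (Estimation strategy).** *Fix $S$ and $\bar h$ before the $n$ rounds begin. If all models released up to the end of these rounds equal $\bar h$ on $S$, then*
$$\mathbb E\,P\big(S\cap\{\hat f\ne f^*\}\big)\le C\,\frac{d\log (2n)}{\beta n}.$$

If only the latest model produced labels, the same proof would apply with $S$ equal to the whole space. Doubling epochs would then give a rate of order $d\log t/(\beta t)$. In our setting the set of unanimous instances can only shrink.

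### 3.3 Maintaining the reserves

For every $x$, our learner keeps a fraction $r^0(x)$ of tags on which it has always predicted $0$, and a fraction $r^1(x)$ on which it has always predicted $1$. We call these the *reserves*. Both provide information, but the one with the wrong label also contributes error. The learner must shrink that one without being sure which it is.

**The reserve learner.** The parameters are an integer $n_0$, positive numbers $\varepsilon_1,\varepsilon_2,\dots$, and numbers $1/2\ge\lambda_1\ge\lambda_2\ge\dots>0$. Epoch $k=0,1,\dots$ lasts $2^kn_0$ rounds. Its reserves are
$$S_k^0=\{(x,u):u<r_k^0(x)\},\qquad S_k^1=\{(x,u):u\ge1-r_k^1(x)\},$$
starting from $r_0^0=r_0^1=1/2$. Throughout epoch $k$, the learner predicts $y$ on $S_k^y$, and predicts a guess $g_k(x)$ elsewhere. Epoch $0$ needs no guess. At the start of epoch $k\ge1$ the learner takes two steps.

1. It computes $g_k$ by (2) from the examples of epoch $k-1$, with $S=S_{k-1}^0\cup S_{k-1}^1$ and $\bar h(x,u)=\mathbf 1\{u\ge1/2\}$.
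2. For each $x$, with $y=g_k(x)$ and $r=r_{k-1}^y(x)$, it sets
$$r_k^y(x)=r,\qquad r_k^{1-y}(x)=\min\Big\{r_{k-1}^{1-y}(x),\ \max\Big(\frac{\varepsilon_k}{r},\ \lambda_k-r\Big)\Big\}.\tag{3}$$

In words, the reserve that contradicts the guess shrinks until the product of the two sizes reaches $\varepsilon_k$ or their sum reaches $\lambda_k$. Reserves never grow, so all released models equal $\bar h$ on them. The learner reads labels only on the reserves, where the source has no choice.

Lemma 2 controls the mean of the weighted mistake
$$w_k(x)=\big(r_{k-1}^0(x)+r_{k-1}^1(x)\big)\,\mathbf 1\{g_k(x)\ne f^*(x)\}.$$
The next lemma charges the error of a released model to these quantities.

**Lemma 3 (Cost of the reserves).** *Let $e_k(x)$ be the fraction of tags on which the model of epoch $k\ge1$ errs at $x$. For every $x$ and every sequence of guesses,*
$$e_k(x)\le\frac{w_k(x)}{\lambda_k}+2\varepsilon_k+\varepsilon_k\sum_{j=1}^k\frac{w_j(x)}{\varepsilon_j}+\lambda_k^2\sum_{j\le k:\ \varepsilon_j<\lambda_k}\frac{w_j(x)}{\varepsilon_j}.\tag{4}$$

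The last term pays for points whose correct reserve was cut by an earlier wrong guess. To stay informed about these points, the learner must keep a larger wrong reserve. With $\varepsilon_k=2^{-ak}$ and $\lambda_k=\frac12 2^{-(1-a)k}$, the first three terms have mean of order $2^{-ak}$, and the last has mean of order $2^{-k(1-a^2)/a}$, up to a logarithm. The two orders balance at $a^2=1/2$.

**Theorem 4 (Learning from every earlier model).** *Under Assumption 1, run the reserve learner with this schedule, $a=1/\sqrt2$ and $n_0=\lceil d/\beta\rceil$. For every $\mathcal D$, every target, every source and every $t\ge1$,*
$$\mathbb E\,\mathrm{err}(h_t)\le C\log(2t)\Big(\frac{d}{\beta t}\Big)^{1/\sqrt2}.$$
*With $n_0=1$, which requires no knowledge of $d$ or $\beta$, the bound is $C(d/\beta)\log(2t)\,t^{-1/\sqrt2}$.*

The learner is deterministic given its data, and it releases only $O(\log t)$ distinct models.

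### 3.4 Tags from hashing

A learner can create its own tags when instances rarely repeat.

**Proposition 5 (Learning without supplied tags).** *Let $\mathcal X$ be countable. Draw independent uniform values $H(x)$ for $x\in\mathcal X$, and run the reserve learner with $H(x)$ as the tag of $x$. Then the bounds of Theorem 4 hold with the additional term $\binom t2\sum_x\mathcal D(x)^2$, even if the source knows $H$.*

## 4 Optimality of the rates

### 4.1 Necessity of the exponent

Fix $m\ge1$ and $\beta\le1/2$. Let $\mathcal F_m$ be the unions of at most $2m$ intervals in $[0,1)$, so that $d=4m$. Let $\mathcal D$ be uniform, let instances be tagged, and let the source be the scrambling source. For an arbitrary learner, define
$$M(T)=\sup_{f^*\in\mathcal F_m}\ \sum_{t=1}^T\mathbb E\,\mathrm{err}(h_t),\qquad F(T)=\frac{\beta M(T)}m .$$

The hard target is a short interval with a much shorter hole. To see why, informally, suppose that the error decays as $t^{-a}$. An interval of width $1/N$ goes unnoticed until time $N$. By then, only a fraction $N^{-a}$ of it has always been predicted $1$. Around a later time $T$, only a fraction $NT^{-a}$ of it can still be predicted $0$. A hole of width $T^{-a}$ thus receives about $T^{1-a}(N^{-a}+NT^{-a})$ informative examples. For $N=T^{2a-1}$ this is $T^{1-2a^2}+1$. If $a>1/\sqrt2$, a slightly smaller $N$ makes both terms vanish, and the hole is never found.

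The following inequality makes the argument precise.

**Lemma 6 (Trade-off between two times).** *For integers $m/\beta\le N\le T$, put $\nu=\beta N/m$ and $\tau=\beta T/m$. Every learner satisfies*
$$\tau\le2880\,F(T)\Big(\nu+\nu F(T)+\frac{\tau F(N)}{\nu}\Big).\tag{5}$$

**Theorem 7 (Matching lower bound).** *In this setting, for every learner, each of the following inequalities holds for infinitely many $T$:*
$$\sup_{f^*\in\mathcal F_m}\mathbb E\,\mathrm{err}(h_T)\ge c\Big(\frac d{\beta T}\Big)^{1/\sqrt2},\qquad M(T)\ge c\Big(\frac d\beta\Big)^{1/\sqrt2}T^{1-1/\sqrt2}.$$

The qualifier "infinitely many" is necessary. A learner that keeps its first model until time $T-1$ can reach error $\tilde O(d/\beta T)$ at time $T$, by Lemma 2.

Every member of $\mathcal F_m$ agrees, off a finite set, with the positivity set of a polynomial of degree at most $4m$. Through the map $x\mapsto(x,\dots,x^{4m})$, Theorem 7 therefore also holds for halfspaces in $\mathbb R^{4m}$.

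### 4.2 The value of a known horizon

In many learning problems, periodic restarts remove the need to know the horizon. Here a restart does not withdraw the models already released, and the horizon changes the exponent.

**Theorem 8 (Known horizon).** *Let $T\ge d/\beta$ be known. Under Assumption 1, the reserve learner can be tuned so that*
$$\sum_{t=1}^T\mathbb E\,\mathrm{err}(h_t)\le C\log^2(2T)\,(d/\beta)^{3/4}\,T^{1/4}.$$
*In the setting of Section 4.1, every learner has $M(T)\ge c\,(d/\beta)^{3/4}T^{1/4}$.*

### 4.3 Agnostic labels

Now let $(X,Y^*)$ have an arbitrary distribution, independent of the tag, and let a genuine label be $Y^*$. Write $L(h)=\Pr[h(Z)\ne Y^*]$ and $L^*=\inf_{f\in\mathcal F}L(f)$.

**Theorem 9 (Agnostic rate).** *For every $\delta\in(0,1/2]$ there is a learner, given $d$ and $\beta$, with the following guarantee for every distribution and source. With probability at least $1-\delta$, for all $t\ge1$,*
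$$L(h_t)-L^*\le C\log^2(2t/\delta)\sqrt{\frac d{\beta t}}.$$

Up to logarithms, this matches the classical lower bound for $\beta t$ clean labels (Anthony and Bartlett, 1999, Chapter 5).

## 5 Discussion

### 5.1 The message for deployment practices

When old models keep producing labels, every change of prediction can remove a source of evidence permanently. A learner can preserve this evidence by recording its past models and keeping the same holdout tags across releases. The holdout should also vary with the instance: it must be larger where the learner has changed its mind before.

### 5.2 Limitations and extensions

**Logarithms and computation.** Theorems 4 and 7 differ by one logarithmic factor. We also make no claim of computational efficiency, since (2) is a constrained risk minimization problem.

**Weaker sources.** The scrambling source uses the instance and its true label to choose among old answers. Our upper bounds cover sources that pick a model independently of the instance, but our lower bounds do not.

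**Individual classes.** Our rates are worst-case over classes of a given VC dimension. We do not determine the optimal exponent of each fixed class.

## A Proofs

### A.1 Preliminaries

We use two classical results. By the Sauer–Shelah lemma, $\mathcal F$ induces at most $(2n+1)^d$ patterns on $2n$ points. The second is the relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1).

**Fact.** *Suppose that a family of events induces at most $\Pi$ patterns on any $2n$ points. Let $P_n$ be the empirical measure of $n$ independent draws from $P$, and let $\kappa=4\log(8\Pi/\delta)/n$. With probability at least $1-\delta$, every event $A$ in the family satisfies $P(A)-P_n(A)\le\sqrt{\kappa P(A)}$ and $P_n(A)-P(A)\le\sqrt{\kappa P_n(A)}$.*

These inequalities imply
$$P(A)\le2P_n(A)+\kappa,\qquad P_n(A)\le2P(A)+\kappa,\qquad |P_n(A)-P(A)|\le\sqrt{\kappa P(A)}+\kappa.\tag{6}$$
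We also write $P$ for the joint law of an instance, its coin and its genuine label.

To verify the claim for $\beta>1/2$ in Section 2.1, let $\Delta$ be the error set of an empirical risk minimizer. Then $P_n(\Delta,G=1)\le P_n(\Delta,G=0)$. By (6), $(2\beta-1)P(\Delta)\le2\sqrt{\kappa P(\Delta)}+2\kappa$, so $P(\Delta)\le C\kappa/(2\beta-1)^2$.

In the lower bounds we *couple* runs with different targets. This means that all runs follow rule (1), with the same instances, coins $G_t$, bits $\xi_t$ and learner randomness.

### A.2 Proof of Proposition 1

Suppose that such a sequence exists. Choose $N$ with $\epsilon(N)\le1/8$, and let $\mathcal D$ be uniform on $8N$ points. Draw a uniform bit $\sigma$ and an independent uniform support point $x$. Couple the run whose target is the constant $\sigma$ with the run whose target differs from $\sigma$, on the support, only at $x$. Both targets belong to $\mathcal F$.

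In the first run, $h_1(x)\ne\sigma$ has probability $1/2$, because $h_1$ is independent of $\sigma$. The event $h_N(x)\ne\sigma$ has probability at most $1/8$, because this run is independent of $x$. The point $x$ is sampled in the first $N$ rounds with probability at most $1/8$.

With probability at least $1/4$, therefore, $x$ becomes contested before it is sampled. On this event the two runs coincide forever, and their errors sum to at least $1/(8N)$. Hence $2\epsilon(t)\ge1/(32N)$ for all $t$, a contradiction. ∎

### A.3 Proof of Lemma 2

Split $S\cap\{f\ne f^*\}$ into
$$W_f=S\cap\{f=\bar h\ne f^*\},\qquad W_f'=S\cap\{f\ne\bar h=f^*\}.$$
Apply (6) to the events $W_f$, $W_f'$ and $W_f\cap\{G=1\}$ for $f\in\mathcal F$, with $\Pi=3(2n+1)^d$.

A genuine example in $W_{\hat f}$ would be a correction that $\hat f$ does not fit. There is no such example, so $\beta P(W_{\hat f})\le\kappa$.

The target is feasible in (2), and the objective at $f$ minus the objective at $f^*$ equals $n(P_n(W_f')-P_n(W_f))$. Thus $P_n(W'_{\hat f})\le P_n(W_{\hat f})$, and
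$$P(W'_{\hat f})\le2P_n(W_{\hat f})+\kappa\le4P(W_{\hat f})+3\kappa.$$
With probability at least $1-\delta$, it follows that
$$P(S\cap\{\hat f\ne f^*\})\le\frac{8\kappa}\beta=\frac{32}{\beta n}\log\frac{24(2n+1)^d}{\delta}.$$
Integrating this tail bound proves the lemma. ∎

### A.4 Proof of Lemma 3

Fix $x$ and omit it from the notation. Let $\rho_k$ be the size of the reserve with label $f^*(x)$, and let $s_k$ be the size of the other reserve. Both lie in $(0,1/2]$. By (3),
$$\rho_k+s_k\ge\min(\rho_{k-1}+s_{k-1},\ \lambda_k).$$
Since $\rho_0+s_0=1$ and $\lambda_k$ is nonincreasing, induction gives $\rho_{k-1}+s_{k-1}\ge\lambda_k$.

If $g_k\ne f^*$, then $w_k\ge\lambda_k$, and so $e_k\le1\le w_k/\lambda_k$.

If $g_k=f^*$, then $\rho_k=\rho_{k-1}$, and (3) gives
$$e_k=s_k\le\frac{\varepsilon_k}{\rho_k}+\lambda_k\mathbf 1\{\rho_k<\lambda_k\}.\tag{7}$$
When $\rho_k=1/2$, the right side equals $2\varepsilon_k$. Otherwise, let $j\le k$ be the last index with $\rho_j<\rho_{j-1}$. The guess $g_j$ was wrong, so $s_{j-1}\le w_j\le1$. By (3),
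$$\rho_k=\rho_j\ge\frac{\varepsilon_j}{s_{j-1}}\ge\frac{\varepsilon_j}{w_j}\ge\varepsilon_j .$$
The first term of (7) is therefore at most $\varepsilon_kw_j/\varepsilon_j$. If the second term is nonzero, then $\varepsilon_j\le\rho_k<\lambda_k$, and that term is at most $\lambda_k^2/\rho_k\le\lambda_k^2w_j/\varepsilon_j$. In every case (4) holds. ∎

### A.5 Proof of Theorem 4

The bound is trivial in epoch $0$, where $t\le2d/\beta$. Let $t$ lie in epoch $k\ge1$. For $1\le j\le k$,
$$\int w_j\,d\mathcal D=P\big((S_{j-1}^0\cup S_{j-1}^1)\cap\{g_j\ne f^*\}\big).$$
Apply Lemma 2 conditionally on the history before epoch $j-1$. That epoch has length $2^{j-1}n_0<t$, so
$$\mathbb E\int w_j\,d\mathcal D\le\Lambda2^{-j},\qquad\text{where }\Lambda=C\log(2t)\ge1.\tag{8}$$

Now integrate (4) and take expectations. The first two terms contribute at most $4\Lambda2^{-ak}$. Since $\sum_{j\ge0}2^{-(1-a)j}<6$, the third contributes at most $6\Lambda2^{-ak}$.

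In the fourth term, $\varepsilon_j<\lambda_k$ forces $j>(1-a)k/a$. This term contributes at most
$$2^{-2(1-a)k}\cdot6\Lambda\,2^{-(1-a)^2k/a}=6\Lambda\,2^{-(1-a^2)k/a}=6\Lambda\,2^{-ak}.$$
Hence $\mathbb E\,\mathrm{err}(h_t)\le16\Lambda2^{-ak}$. Finally, $t\le2^{k+1}n_0$ gives $2^{-k}\le4d/(\beta t)$.

For $n_0=1$, the same argument applies with $\Lambda=C(d/\beta)\log(2t)$ and $2^{-k}\le2/t$. ∎

### A.6 Proof of Proposition 5

Draw tagged instances $(X_i,U_i)$ for $i\le t$. Set $H(x)=U_i$ for the first $i$ with $X_i=x$, and draw the remaining values of $H$ independently. Given $X_1,\dots,X_t$, the values of $H$ are independent and uniform. Thus $H$ has the required law and is independent of the $X_i$.

Use the same coins in the tagged run and the hashed run. The source has no effect on the labels that the learner reads. If the $X_i$ are distinct, the two runs therefore make the same prediction in round $t$. A repetition has probability at most $\binom t2\sum_x\mathcal D(x)^2$. In each run, $\mathbb E\,\mathrm{err}(h_t)$ is the probability that the prediction in round $t$ is wrong, which proves the claim. ∎

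### A.7 Proof of Lemma 6

Put $\mu_N=6M(N)/m$ and $\mu_T=6M(T)/m$. Both are positive, since $\mathcal F_m$ contains both constants. Define
$$A=\lceil4\nu\rceil,\qquad B=\Big\lceil4\beta\Big(\mu_T+\frac{T\mu_N}{NA}\Big)\Big\rceil.$$

**A prior on targets.** Split $[0,1)$ into $m$ equal intervals, called blocks. Split each block into $A$ equal intervals, called rows, and each row into $B$ equal intervals, called cells. We identify each of these sets with its product with the tag space.

Independently in each block, draw a uniform row $Q$, a uniform cell $Q'\subseteq Q$, and a uniform type in $\{0,1,2\}$. Within the block, the target is the indicator of $\emptyset$, $Q$ or $Q\setminus Q'$, according to the type. This target belongs to $\mathcal F_m$.

Let $M_b(t)$ be the contribution of block $b$ to the expected cumulative error up to time $t$, under this prior. Then $\sum_bM_b(t)\le M(t)$, so some block satisfies
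$$\frac{M_b(N)}{M(N)}+\frac{M_b(T)}{M(T)}\le\frac2m.$$
Fix this block, and let $Q$ and $Q'$ be its row and cell. Conditionally on any one of its three types, its expected cumulative error is at most $\mu_N$ up to time $N$, and at most $\mu_T$ up to time $T$.

Couple three runs, numbered $0,1,2$, whose targets differ only in the type of this block. Write $h_t^{(i)}$ for the models of run $i$. Run $0$ is independent of $(Q,Q')$. Given $Q$, run $1$ is independent of $Q'$.

**Three unlikely events.** Let $E_1$ be the event that $G_t=1$ and $Z_t\in Q$ for some $t\le N$. Then
$$\Pr[E_1]\le\frac{\beta N}{mA}\le\frac14.$$

Let $V$ be the part of the block on which $h_1^{(0)},\dots,h_N^{(0)}$ all predict $1$. All these predictions are wrong in run $0$, so $\mathbb E\,P(V)\le\mu_N/N$. Let $E_2$ be the event that $G_t=1$ and $Z_t\in V\cap Q'$ for some $N<t\le T$. The cell $Q'$ is uniform among $AB$ cells and independent of $V$. The draws after round $N$ are independent of both. Hence
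$$\Pr[E_2]\le\frac{\beta T\mu_N}{NAB}.$$

Let $E_3$ be the event that $G_t=1$, $Z_t\in Q'$ and $h_t^{(1)}(Z_t)=0$ for some $t\le T$. Predicting $0$ on $Q$ is wrong in run $1$, so
$$\Pr[E_3]\le\frac\beta B\sum_{t\le T}\mathbb E\,P\big(Q\cap\{h_t^{(1)}=0\}\big)\le\frac{\beta\mu_T}B.$$
By the choice of $B$, we have $\Pr[E_2]+\Pr[E_3]\le1/4$. With probability at least $1/2$, none of the three events occurs.

**Outside these events, runs 1 and 2 coincide.** The three targets differ only on $Q$. Since $E_1$ fails, all three runs coincide through round $N$. Suppose that runs $1$ and $2$ first receive different labels in a round $t$ with $N<t\le T$. By (1), $Z_t$ lies in $Q'$, it is uncontested, and $G_t=1$. If the common prediction is $0$, then $E_3$ occurs. If it is $1$, then the first $N$ models, which are shared with run $0$, all predict $1$ at $Z_t$. Thus $Z_t\in V$, and $E_2$ occurs. Both cases are excluded.

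**Conclusion.** When runs $1$ and $2$ coincide, their errors in the block sum to at least $P(Q')=1/(mAB)$ in every round. Therefore $2\mu_T\ge T/(2mAB)$, which rearranges to $\tau\le24F(T)AB$. Since $\nu\ge1$, we have $A\le5\nu$, and so
$$AB\le A+24AF(T)+\frac{24\tau F(N)}\nu\le120\Big(\nu+\nu F(T)+\frac{\tau F(N)}\nu\Big).$$
This proves (5). ∎

### A.8 Proof of Theorem 7

Let $a=1/\sqrt2$ and $c_0=1/100$. Suppose that $F(t)\le c_0(\beta t/m)^{1-a}$ for all large $t$. For large $T$, choose $N=\lceil(m/\beta)\tau^{2a-1}\rceil$. Then $N\le T$, $N\to\infty$, and $\tau^{2a-1}\le\nu\le2\tau^{2a-1}$. Dividing (5) by $\tau$ gives
$$1\le2880\big(2c_0\tau^{a-1}+2c_0^2+c_0^2\,\tau^{1-2a^2}\big)=0.864+o(1),$$
a contradiction. Hence $M(T)>c_0(m/\beta)^aT^{1-a}$ for infinitely many $T$.

Next suppose that $\sup_{f^*}\mathbb E\,\mathrm{err}(h_t)\le\frac1{400}(m/\beta t)^a$ for all large $t$. Summing over $t$ gives
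$$M(T)\le\Big(\frac1{400(1-a)}+o(1)\Big)(m/\beta)^aT^{1-a}.$$
This contradicts the previous paragraph, because $400(1-a)>100$. Substituting $m=d/4$ completes the proof. ∎

### A.9 Proof of Theorem 8

**Upper bound.** Take $n_0=\lceil d/\beta\rceil$ and $\theta=(T/n_0)^{1/4}\ge1$. Set $\varepsilon_k=\theta2^{-k}$ and $\lambda_k=1/(2\theta)$. The epoch containing round $T$ has index $K\le1+4\log_2\theta\le5\theta$.

By (4) and (8), with $\Lambda=C\log(2T)$, the expected error in epoch $1\le k\le K$ is at most
$$2\Lambda\theta2^{-k}+2\theta2^{-k}+\Lambda K2^{-k}+\Lambda K\theta^{-3}\le9\Lambda\theta2^{-k}+\Lambda K\theta^{-3}.$$
Epoch $k$ has $2^kn_0$ rounds, and $T\theta^{-3}=n_0\theta$. The cumulative error is therefore at most $n_0+10\Lambda Kn_0\theta$. Since $K\le C\log(2T)$, this is the stated bound.

**Lower bound.** Here $\tau\ge1$. Take $N=\lceil(m/\beta)\sqrt\tau\rceil\le T$, so that $\sqrt\tau\le\nu\le2\sqrt\tau$. Since $F(N)\le F(T)$, inequality (5) gives
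$$\sqrt\tau\le2880\,F(T)\,\big(2+3F(T)\big).$$
If $F(T)\le1$, then $F(T)\ge\sqrt\tau/14400$. Otherwise $F(T)^2\ge\sqrt\tau/14400$. In both cases $F(T)\ge c\,\tau^{1/4}$, which is the claim. ∎

### A.10 Proof of Theorem 9

**The learner.** For $k\ge1$, let $\ell_k=k+\log(d/(\beta\delta))$, and let epoch $k-1$ last $\lceil C_1k^34^kd\ell_k/\beta\rceil$ rounds. Here $C_1$ is a large universal constant.

In epoch $k\ge0$, the learner holds probabilities $p_k(0|x)+p_k(1|x)=1$, and it predicts $0$ exactly when $u<p_k(0|x)$. Put $r_k^y(x)=\min_{j\le k}p_j(y|x)$, and define $S_k^y$ as in Section 3.3. All models released through epoch $k$ predict $y$ on $S_k^y$.

Start with $p_0\equiv1/2$ and $\mathcal V_0=\mathcal F$. At the start of epoch $k\ge1$, let $P_n$ be the empirical measure of epoch $k-1$. For $f\in\mathcal F$, write $r_f(x)=r_{k-1}^{f(x)}(x)$, and set
$$\hat L(f)=P_n\Bigg[\frac{\mathbf 1\{Z\in S_{k-1}^{f(X)},\ Y\ne f(X)\}}{\beta\,r_f(X)}\Bigg],\qquad \mathcal V_k=\Big\{f\in\mathcal V_{k-1}:\hat L(f)\le\inf_{\mathcal V_{k-1}}\hat L+3\cdot2^{-k}\Big\}.$$
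On $S_{k-1}^{f(X)}$, the event $Y\ne f(X)$ means that $G=1$ and $Y^*\ne f(X)$. Given the earlier epochs, $\hat L(f)$ is therefore an average of i.i.d. terms with mean $L(f)$.

Let $q=2^k$. For a list $f_1,\dots,f_q\in\mathcal V_k$, with repetitions allowed, let $N_y(x)=\#\{i:f_i(x)=y\}$. The learner chooses a list maximizing
$$\Phi=P_n\Big[\sum_{y\in\{0,1\}}\ \sum_{l=1}^{N_y(X)}\frac1l\Big],$$
and sets $p_k(y|x)=(1+N_y(x))/(q+2)$.

**Concentration.** At each update $k\ge1$, apply (6) conditionally on the history before epoch $k-1$ to two families of events, each with failure probability $\delta2^{-k-1}$. The first family consists of
$$A_{f,v}=\{Z\in S_{k-1}^{f(X)},\ Y\ne f(X),\ 1/r_f(X)>v\},\qquad f\in\mathcal F,\ v\ge0.$$
It induces at most $(2n+1)^{d+1}$ patterns. The second consists of the events $\{1/(1+N_{f(X)}(X))>v\}$, over all $f,f_1,\dots,f_q\in\mathcal F$ and $v\ge0$. It induces at most $(q+2)(2n+1)^{d(q+1)}$ patterns.

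We have $n\ge4^k$ and $\log(2n/\delta)\le C(1+\log C_1)\ell_k$. For $C_1$ large, the two deviation parameters thus satisfy
$$\kappa\le\frac{\beta\,4^{-k}}{100k^3},\qquad\kappa'\le\frac1{q+1}.$$
With probability at least $1-\delta$, all these applications succeed. We work on this event.

**Coverage.** Let $f\in\mathcal V_k$. Adding $f$ to the list raises $\Phi$ by $P_n[1/(1+N_{f(X)}(X))]$. In the enlarged list, the decreases caused by deleting each single member sum to at most $2$. Some deletion therefore costs at most $2/(q+1)$. By maximality of the list,
$$P_n\big[1/(1+N_{f(X)}(X))\big]\le2/(q+1).$$
Integrating the first inequality of (6) over $v\in[0,1]$ bounds the corresponding population mean by $5/(q+1)$. Hence $\mathbb E_X[1/p_k(f(X)|X)]\le7$. This also holds for $k=0$. The sets $\mathcal V_j$ are nested, so at update $k$ every $f\in\mathcal V_{k-1}$ satisfies
$$\mathbb E_X\Big[\frac1{r_f(X)}\Big]\le\sum_{j=0}^{k-1}\mathbb E_X\Big[\frac1{p_j(f(X)|X)}\Big]\le7k.$$

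**Estimation.** For such $f$,
$$P(A_{f,v})\le\beta\,\mathbb E_X\big[r_f\,\mathbf 1\{r_f<1/v\}\big]\le\beta\min(1,7k/v^2).$$
Since $1/r_f\le2^{k+1}$, we have $\hat L(f)=\beta^{-1}\int_0^{2^{k+1}}P_n(A_{f,v})\,dv$. The same formula with $P$ gives $L(f)$. By (6),
$$|\hat L(f)-L(f)|\le\sqrt{\frac\kappa\beta}\Big(1+\sqrt{7k}\,(k+1)\Big)+\frac{2^{k+1}\kappa}\beta\le2^{-k}.$$

**Risk.** By induction, $\mathcal V_k$ contains every $f\in\mathcal F$ with $L(f)\le L^*+2^{-k}$. Indeed, such an $f$ lies in $\mathcal V_{k-1}$ and has $\hat L(f)\le L^*+2\cdot2^{-k}$, while $\inf_{\mathcal V_{k-1}}\hat L\ge L^*-2^{-k}$. In particular $\inf_{\mathcal V_{k-1}}L=L^*$, and so every $f\in\mathcal V_k$ has $L(f)\le L^*+5\cdot2^{-k}$.

Averaged over the tag, the model of epoch $k$ is the uniform mixture of $f_1,\dots,f_q$ and the two constant classifiers. Its risk is
$$\frac{1+\sum_iL(f_i)}{q+2}\le L^*+6\cdot2^{-k}.$$
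The final bound also holds in epoch $0$.

The theorem is trivial for $t<d/\beta$. If $t\ge d/\beta$ lies in epoch $k$, then $t\le C(k+1)^34^kd\ell_{k+1}/\beta$ and $k+1\le\ell_{k+1}\le C\log(2t/\delta)$. Thus $2^{-k}\le C\log^2(2t/\delta)\sqrt{d/(\beta t)}$, which completes the proof. ∎
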